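# CRITICAL DIMENSIONS AND A LATTICE THRESHOLD IN LOSS ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ independent exponential family observations be used to estimate their means. The constant $p$ is an unbiased estimator of the information-normalized loss. Under squared error it is known to be admissible exactly when $p\le4$ for the Gaussian distribution, and exactly when $p\le2$ for the Poisson. We show that it is proper Bayes, and admissible in every dimension, for every regular integer-valued family whose variance function satisfies $\limsup_{|\mu|\to\infty}V(\mu)/\ln|\mu|<1/(2\pi^2)$. The discrete normal distribution is an example, and the constant $1/(2\pi^2)$ is best possible. We then consider regular families whose mean space is the line, or the positive half-line with an atom at zero. If $\mu V'(\mu)/V(\mu)\to r<2$ and $V(\mu)=O(|\mu|^r)$, the estimator is admissible exactly when $p\le4-2r$. Finally, we give conjugate priors for which the polydisc transform takes an admissible Poisson loss estimator to an inadmissible Gaussian one.

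*AMS subject classification.* Primary 62C15.

*Key words and phrases.* Admissibility, loss estimator, variance function, discrete normal distribution, moment problem, polydisc transform.

## 1. Introduction.

An unbiased estimator of loss may be admissible in low dimensions and inadmissible in high ones. Lele (1993) developed a method for proving admissibility under information-normalized loss in exponential families. For the unbiased estimator it reaches dimension four in the Gaussian case and dimension two in the Poisson case. We ask how far such results extend to other families, and what determines the dimension at which they stop.

By a *family* we mean a set of densities
$$f_\theta(x)=\exp\{\theta x-\psi(\theta)\},\qquad\theta\in\Theta,$$
relative to a nondegenerate measure $\nu$ on $\mathbb R$. All families are regular: $\Theta$ is the full natural parameter space, and it is open. The mean $\mu=\psi'(\theta)$ then ranges over the interior $M$ of the convex hull of the support [Brown (1986)]. The variance function is $V(\mu)=\psi''(\theta)$.

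Let $X_1,\dots,X_p$ be independent observations from possibly different families. The information-normalized loss of $X$ as an estimator of its mean is
$$L=\sum_{i=1}^p\ell_i,\qquad \ell_i=\frac{(X_i-\mu_i)^2}{V_i(\mu_i)}.$$
A loss estimator $\gamma(X)$ has risk $R(\gamma,\mu)=E_\mu[\gamma(X)-L]^2$, and admissibility refers to this risk. We study $\gamma_{\rm unb}\equiv p$.

Our first result, Theorem 2.1, is that there may be no critical dimension at all. If the observations are integers and $\limsup V_i(\mu)/\ln|\mu|<1/(2\pi^2)$, then $\gamma_{\rm unb}$ is Bayes for a proper prior. No other assumption is made on the $\nu_i$. The conclusion can fail when the limit equals $1/(2\pi^2)$.

Theorem 2.2 treats families with $\mu V'(\mu)/V(\mu)\to r<2$, whose mean space is the line or the positive half-line with an atom at zero. One such coordinate counts as $2/(2-r)$ Gaussian coordinates. We construct a dominating estimator when the total exceeds four. We prove admissibility when the total is below four, and also when it equals four under the further condition $V(\mu)=O(|\mu|^r)$.

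Section 3 concerns the polydisc transform, under which Lele's sufficient conditions for $p$ Poisson means become those for $2p$ Gaussian means. We show that admissibility itself does not transfer.

The closest earlier results are the Gaussian threshold of Johnstone (1988) and the Poisson threshold of Lele (1990, 1993). Both are cases of Theorem 2.2. Later work has concentrated on normal and spherically symmetric models; see Fourdrinier and Strawderman (2003), Matsuda (2022) and the survey of Fourdrinier and Wells (2012). Hudson (1978) constructed improved point estimators in exponential families. The dimension count in Theorem 2.2 is in the spirit of the differential inequality heuristics of Brown (1979). Theorem 2.1 shows that the order of growth of $V$ does not by itself justify such a count. Its proof adapts the oscillating functions of Stieltjes (1894) for the indeterminate lognormal moment problem. For the connection between moment problems and identifiability of discrete mixtures, see Sapatinas (1995).

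## 2. Admissibility of the unbiased estimator.

The risk of $\gamma_{\rm unb}$ is finite. Hence a competitor $p+\phi$ with finite risk has $E_\mu\phi^2<\infty$, and
$$R(p+\phi,\mu)-R(p,\mu)=E_\mu\phi^2-2E_\mu[\phi\,(L-p)].\tag{2.1}$$
Dots denote derivatives in $\theta$, and we omit the subscript $i$ when working with one coordinate. Direct differentiation gives
$$\ddot f_\theta=V(\mu)(\ell-1)f_\theta.\tag{2.2}$$
Since $\partial_\theta=V\partial_\mu$, the function $u(\mu)=E_\mu\phi$ satisfies
$$E_\mu[\phi\,(L-p)]=\mathcal Au,\qquad \mathcal A=\sum_i\frac{\partial}{\partial\mu_i}V_i(\mu_i)\frac{\partial}{\partial\mu_i}.\tag{2.3}$$
The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.1. *Integer-valued families.*

**THEOREM 2.1.** (a) *Suppose that each $\nu_i$ is concentrated on the integers and that*
$$\limsup_{|\mu|\to\infty,\ \mu\in M_i}\frac{V_i(\mu)}{\ln|\mu|}<\frac1{2\pi^2},\tag{2.4}$$
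*the condition being void if $M_i$ is bounded. Then, for every $p$, $\gamma_{\rm unb}$ is Bayes with finite Bayes risk for a proper prior, and it is admissible.*

(b) *There is a family with support $\mathbb Z$ and $V(\mu)/\ln|\mu|\to1/(2\pi^2)$ such that, when all coordinates come from this family, $\gamma_{\rm unb}$ is inadmissible for every $p\ge5$.*

Consider the discrete normal family, $\nu\{x\}=e^{-x^2/(2v)}$ for $x\in\mathbb Z$, with $v>0$ known. Adding $1/v$ to $\theta$ translates the distribution by one. So $V$ is periodic, and (2.4) holds. Since $L$ is invariant under rescaling, we obtain the following.

**COROLLARY 2.1.** *Restrict the $N(\theta,1)$ density to the lattice $h\mathbb Z$ and renormalize it. For every $h>0$ and every $p$, $\gamma_{\rm unb}$ is admissible in the resulting model.*

Thus Johnstone's inadmissibility result for $p\ge5$ is lost on every lattice, however fine.

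**REMARK.** The Stein effect for the point estimator survives in this model, by the argument of Stein (1956). Here $V$ is bounded away from zero and each central moment is bounded. Let $b\ge1$ and $B=b+\|\mu\|^2$. Taylor's theorem shows that the normalized risk of $X-\varepsilon X/(b+\|X\|^2)$ is at most
$$p-2\varepsilon(p-2)B^{-1}+C\varepsilon B^{-3/2}+C\varepsilon^2B^{-1}.$$
This is less than $p$ when $p\ge3$, $b$ is large and $\varepsilon$ is small.

We prove part (a) now, and part (b) at the end of Section 2.2.

**PROOF OF THEOREM 2.1(a).** We work with one coordinate until the last paragraph. In view of (2.2), we seek a positive, rapidly decreasing $w$ such that $\int w\ddot f_\theta(x)\,d\theta=0$ for every $x$ in the support.

*Step 1: Growth of $\psi$.* The variance is bounded near a finite endpoint $e$ of $M$, because $E_\mu(X-e)^2$ decreases as $\mu$ approaches $e$. Hence (2.4) gives $V\le C_\varepsilon(1+|\mu|)^\varepsilon$ on $M$ for every $\varepsilon>0$. Integrating $d\mu/d\theta=V(\mu)$, we get
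$$1+|\mu|\le C_\varepsilon(1+|\theta|)^{1+\varepsilon}\qquad\text{for every }\varepsilon>0.\tag{2.5}$$
At a finite endpoint of the open set $\Theta$, $\psi$ would tend to infinity, which (2.5) excludes. So $\Theta=\mathbb R$. By (2.4) and (2.5), there are $C_0\ge1$ and $0<c_0<1/(2\pi^2)$ such that
$$\psi''(\theta)\le\tau(\theta):=C_0+c_0\ln(1+|\theta|).\tag{2.6}$$
Note that $\tau(t+s)\le\tau(t)+|s|$. Fix $\beta$ with $2\pi^2c_0<\beta<1$.

*Step 2: A signed prior with zero marginal.* Fix $t\in\mathbb R$, and write $m=\psi'(t)$ and $\tau=\tau(t)$. Define
$$h(z)=\exp\{-mz-\tau z^2/2-z^4\},\qquad k_t(s)=e^{\psi(t+s)-\psi(t)}\operatorname{Im}h(s-2\pi i).$$
By (2.6), $\psi(t+s)-\psi(t)-ms\le(\tau+|s|)s^2/2$. Therefore
$$|k_t(s)|\le\exp\{2\pi^2\tau+|s|^3/2+24\pi^2s^2-s^4\}\le Ce^{2\pi^2\tau}e^{-|s|}.\tag{2.7}$$
If $x$ is an integer, then $e^{2\pi ix}=1$. A shift of contour gives, for $j=0,1$,
$$\int s^je^{xs}h(s-2\pi i)\,ds=\int(s+2\pi i)^je^{xs}h(s)\,ds.$$
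Taking imaginary parts, we find
$$\int k_t(s)f_{t+s}(x)\,ds=0,\tag{2.8}$$
$$\int s\,k_t(s)f_{t+s}(x)\,ds=2\pi f_t(x)\int\cosh\{(x-m)s\}\,e^{-\tau s^2/2-s^4}\,ds.$$
Integrate both identities with respect to $\nu(dx)$, as (2.7) permits. Since $\cosh\ge1$,
$$\int k_t(s)\,ds=0,\qquad a_t:=\int s\,k_t(s)\,ds\ge c\,\tau^{-1/2}.\tag{2.9}$$

*Step 3: The first derivative in terms of the second.* Fix $x$ in the support. Then $f_\theta(x)\le1/\nu\{x\}$, so (2.5) gives
$$|\dot f_\theta(x)|\le C_x(1+|\theta|)^2,\qquad|\ddot f_\theta(x)|\le C_x(1+|\theta|)^4.\tag{2.10}$$
Substitute $f_{t+s}=f_t+s\dot f_t+\int_0^s(s-y)\ddot f_{t+y}\,dy$ in (2.8) and use (2.9). This yields
$$\dot f_t(x)=\int K_t(y)\ddot f_{t+y}(x)\,dy,\tag{2.11}$$
where
$$K_t(y)=-\frac1{a_t}\begin{cases}\int_y^\infty(s-y)k_t(s)\,ds,&y>0,\\[3pt]\int_{-\infty}^y(y-s)k_t(s)\,ds,&y<0.\end{cases}$$
The kernel does not depend on $x$. By (2.7) and (2.9),
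$$|K_t(y)|\le C\tau^{1/2}e^{2\pi^2\tau}e^{-|y|}\le C(1+|t|)^\beta e^{-|y|}.\tag{2.12}$$

*Step 4: The prior.* For $b\ge1$, let $W(t)=(b^2+t^2)^{-3}$ and
$$w(\theta)=W(\theta)+\int W'(t)K_t(\theta-t)\,dt.$$
Since $\beta<1$, we have $|W'(t)|(1+|t|)^\beta\le Cb^{\beta-1}W(t)$. Also $W(t)\le(1+|t-\theta|)^6W(\theta)$. So (2.12) gives $|w-W|\le Cb^{\beta-1}W$, with $C$ independent of $b$. Fix $b$ so large that $W/2\le w\le2W$.

The bounds (2.10) and (2.12) justify Fubini's theorem and integration by parts. By (2.11),
$$\int w\ddot f_\theta(x)\,d\theta=\int W\ddot f_\theta(x)\,d\theta+\int W'\dot f_\theta(x)\,d\theta=0.$$
Put $g=w\psi''$. This is positive, and integrable by (2.6). By (2.2), the last display says that
$$E_g(\ell\mid X=x)=1\quad\text{for every $x$ in the support}.\tag{2.13}$$

*Step 5: Finiteness of the Bayes risk.* We have no lower bound on $V$, so we need the estimate
$$E_\mu(X-\mu)^4\le C(1+|\mu|)^2V(\mu).\tag{2.14}$$
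From $V\le C(1+|\mu|)$ and Gronwall's inequality, $\psi''(\theta+s)\le C(1+|\mu|)$ for $|s|\le1$. Hence $E_\mu\exp\{|X-\mu|/(1+|\mu|)^{1/2}\}\le C$, and so $E_\mu(X-\mu)^4\le C(1+|\mu|)^2$.

Let $B=B_0(1+|\mu|)$, where $B_0$ is a large constant, and let $\mu^*=\mu+2B$. If $\mu^*\notin M$, then $X\le\mu+2B$ almost surely. Otherwise $V(\mu^*)\le B^2/2$, so the interval $I=[\mu+B,\mu+3B]$ has $P_{\mu^*}(I)\ge1/2$. The likelihood ratio $dP_\mu/dP_{\mu^*}$ is a decreasing exponential function. Let $\kappa$ be its value at $\mu+3B$. Then $\kappa/2\le P_\mu(I)\le V(\mu)/B^2$, and
$$E_\mu[(X-\mu)^4;\,X>\mu+3B]\le\kappa E_{\mu^*}(X-\mu)^4\le C\kappa B^4\le CB^2V(\mu).$$
The lower tail is handled symmetrically. The region $|X-\mu|\le3B$ contributes at most $9B^2V(\mu)$. This proves (2.14), and with (2.5) it gives
$$\int g(\theta)E_\theta\ell^2\,d\theta\le C\int W(\theta)(1+|\theta|)^4\,d\theta<\infty.$$

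Now normalize the priors $g_i$ and take their product. By (2.13), the posterior mean of $L$ is $p$, and the Bayes risk is finite. An estimator with risk nowhere larger than that of $\gamma_{\rm unb}$ is also Bayes. It must therefore equal $p$ at every point of the support. $\square$

### 2.2. *Families with power-like variance.*

Say that a family has *index* $r<2$ if the following two conditions hold:

(i) either $M=\mathbb R$, or $M=(0,\infty)$ and $\nu\{0\}>0$;

(ii) $\mu V'(\mu)/V(\mu)\to r$ as $|\mu|\to\infty$ in $M$.

Condition (ii) implies $V(\mu)=|\mu|^{r+o(1)}$. We write $d=2/(2-r)$.

**THEOREM 2.2.** *Suppose that the family of $X_i$ has index $r_i<2$ for each $i$, and let*
$$D=\sum_{i=1}^p\frac2{2-r_i}.$$

(a) *If $D>4$, there is a bounded loss estimator whose risk is strictly smaller than that of $\gamma_{\rm unb}$ at every parameter value.*

(b) *If $D<4$, then $\gamma_{\rm unb}$ is admissible. The same holds if $D=4$ and $V_i(\mu)=O(|\mu|^{r_i})$ as $|\mu|\to\infty$ for each $i$.*

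Gaussian coordinates have $d=1$ and Poisson coordinates have $d=2$. For example, $\gamma_{\rm unb}$ is admissible with one Poisson and two Gaussian coordinates, and inadmissible if a third Gaussian coordinate is added. In the next two applications all coordinates come from one family.

The Tweedie families with $V(\mu)\propto\mu^r$, $1\le r<2$, are the Poisson and compound Poisson–gamma families. They are regular and have an atom at zero [Jørgensen (1997)].

**COROLLARY 2.2.** *For the Tweedie family of power $r\in[1,2)$, $\gamma_{\rm unb}$ is admissible if and only if $p\le4-2r$. In particular, it is inadmissible in dimension one when $3/2<r<2$.*

Next let $\nu(dx)=e^{-|x|^k}dx$ with $k>1$. Write $\theta=ka^{k-1}$ and $N=a^k$, and let $a\to\infty$. The density of $X/a$ is proportional to $\exp\{-N(|y|^k-ky)\}$. By Laplace's method, its first three cumulants are
$$1+o(1),\qquad\frac{1+o(1)}{Nk(k-1)},\qquad\frac{2-k+o(1)}{\{Nk(k-1)\}^2}.$$
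The third cumulant of $X$ is $VV'$. Using symmetry, we conclude that the family has index $2-k$ and that $V(\mu)\sim|\mu|^{2-k}/\{k(k-1)\}$.

**COROLLARY 2.3.** *For $\nu(dx)=e^{-|x|^k}dx$ with $k>1$, $\gamma_{\rm unb}$ is admissible if and only if $p\le2k$.*

By Corollaries 2.1–2.3, each of $0,1,2,\dots,\infty$ is the critical dimension of some family.

The proof of the theorem uses two lemmas about a single family of index $r$. First note that when $M=(0,\infty)$,
$$P_\mu(X=0)\to1,\qquad V(\mu)\to0,\qquad\mu^2/V(\mu)\to0\qquad\text{as }\mu\to0.\tag{2.15}$$
The first two limits follow by dominated convergence as $\theta\to-\infty$. The third follows from $\mu^2\le P_\mu(X>0)(V+\mu^2)$. Thus, in both cases of (i), $V$ is bounded on bounded subsets of $M$.

Define
$$\rho(x)=\left|\int_{\operatorname{sgn}x}^xV(y)^{-1/2}\,dy\right|\qquad\text{for }x\in M,\ |x|>1,$$
and $\rho(x)=0$ elsewhere. Write $\sigma=V(\mu)^{1/2}$ and $\rho_0=\rho(\mu)$. For $\mu\ne0$ let $Z=\operatorname{sgn}(\mu)(X-\mu)/\sigma$, so that $\ell=Z^2$. The normal limit in the next lemma is of a familiar kind [cf. Balkema, Klüppelberg and Resnick (1999)].

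**LEMMA 2.1.** *As $|\mu|\to\infty$, $Z$ converges to $N(0,1)$ in distribution and in all moments. For each $q>0$,*
$$\rho^q(X)=\rho_0^q+q\rho_0^{q-1}Z+\rho_0^{q-2}\{\tfrac12q(q-d)Z^2+\zeta\},\tag{2.16}$$
*where $E_\mu|\zeta|^k\to0$ for all $k\ge1$. Moreover,*
$$E_\mu[\rho^q(X)(\ell-1)]=\{q(q+d-2)+o(1)\}\rho_0^{q-2}.\tag{2.17}$$

**PROOF.** By reflection it suffices to let $\mu\to+\infty$. By (ii), $V(x)/V(\mu)$ is bounded away from zero and infinity for $|x-\mu|\le\mu/2$, and it tends to one when $x/\mu\to1$. Also $\mu/\sigma=\mu^{1/d+o(1)}$.

Fix $K>0$. On $|x-\mu|\le2K\sigma$ we have $V(x)/\sigma^2\to1$ uniformly. The corresponding interval of natural parameters therefore eventually contains $[\theta-K/\sigma,\theta+K/\sigma]$. So the second derivative of the cumulant generating function of $Z$ tends to one uniformly on $[-K,K]$. This proves the first assertion. It also gives
$$P_\mu(|X-\mu|>\mu/2)\le Ce^{-\mu/(2\sigma)}=O(\mu^{-j})\qquad\text{for all }j.\tag{2.18}$$

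By l'Hôpital's rule, $\rho(x)\sim d\cdot x/V(x)^{1/2}$. Hence $\rho V'/V^{1/2}\to rd=2(d-1)$, and
$$V(x)(\rho^q)''(x)=\{q(q-d)+o(1)\}\rho^{q-2}(x).$$
On the event $|X-\mu|\le\mu/2$, Taylor's theorem shows that $\zeta$ is $Z^2$ times a bounded quantity that tends to zero in probability. Off this event, $|\zeta|$ is bounded by a polynomial in $\mu$ and $|Z|$, and (2.18) applies. This proves (2.16).

Finally, $\rho_0E_\mu Z^3=\rho_0V'(\mu)/\sigma\to2(d-1)$ and $E_\mu[Z^2(Z^2-1)]\to2$. These limits give (2.17). $\square$

A dominating estimator needs bounds at every $\mu$, since some coordinates can stay bounded while others grow. The next lemma supplies them.

**LEMMA 2.2.** *For every $\eta>0$ there is a function $T\ge0$ of polynomial growth with the following properties. Let $t=E_\mu T$ and $U=T(X)-t$. Then, for all $\mu\in M$ and $k\ge1$,*
$$E_\mu[U(\ell-1)]\ge2d-\eta,\tag{2.19}$$
$$E_\mu[U^2(\ell-1)]\le(8+\eta)t+C,\tag{2.20}$$
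$$E_\mu[|U|^k(1+\ell)]\le C_k(1+t)^{k/2}.\tag{2.21}$$

**PROOF.** Fix $q$ with $\max(0,2-d)<q<2$, and let $H=(\rho^q-n)_+$. We claim that, for large $n$,
$$E_\mu[H(X)(\ell-1)]>0\qquad\text{for every }\mu\in M.\tag{2.22}$$
Note that $\ell>1$ outside $J=[\mu-\sigma,\mu+\sigma]$. If $\rho^q\le n$ on $J$, the integrand in (2.22) is nonnegative. It is positive with positive probability, because the support is unbounded. In the two remaining cases $\rho^q$ exceeds $n$ somewhere on $J$, which forces $|\mu|$ to be large when $n$ is large.

If $\rho^q\ge n$ throughout $J$, write $H=\rho^q-n+(n-\rho^q)_+$. The last term vanishes on $J$. So the left side of (2.22) is at least $E_\mu[\rho^q(X)(\ell-1)]$, which is positive by (2.17).

Otherwise $\rho^q=n$ at some point of $J$. By the mean value theorem, $z=(\rho_0^q-n)/(q\rho_0^{q-1})$ satisfies $|z|\le2$. Let $Z_0\sim N(0,1)$. Lemma 2.1 gives, uniformly in such $z$,
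$$\frac{E_\mu[H(X)(\ell-1)]}{q\rho_0^{q-1}}=E[(z+Z_0)_+(Z_0^2-1)]+o(1)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}+o(1).$$
This proves (2.22). Fix such an $n$.

Let $T_0=\rho^2$ if $M=\mathbb R$, and $T_0=\rho^2+2d\,1_{\{x>0\}}$ if $M=(0,\infty)$. In the second case,
$$E_\mu[1_{\{X>0\}}(\ell-1)]=P_\mu(X=0)(1-\mu^2/V).$$
This tends to zero as $\mu\to\infty$ by (2.18), and to one as $\mu\to0$ by (2.15). For small $\mu$ we also have $E_\mu[\rho^2(X)(\ell-1)]\ge0$, since $\rho$ vanishes on $J$.

Together with (2.17), these facts show that $\liminf E_\mu[T_0(\ell-1)]\ge2d$ at both ends of $M$, in either case. Thus $T_0$ satisfies (2.19) outside a compact subset of $M$. By (2.22) and continuity, $T=T_0+KH$ satisfies it everywhere if $K$ is large.

As $|\mu|\to\infty$, we have $t\sim\rho_0^2$ and $E_\mu|U/(2\rho_0)-Z|^k\to0$ for all $k$. This follows from (2.16), the inequality $|H(X)-H(\mu)|\le|\rho^q(X)-\rho_0^q|$ and $q<2$. Hence (2.20) and (2.21) hold for large $|\mu|$. They hold on compact subsets of $M$ by continuity.

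It remains to bound $E_\mu[T^k(1+\ell)]$ as $\mu\to0$ when $M=(0,\infty)$. By (2.15), $\ell\le1+2X^2/E_\mu X^2$ for small $\mu$. Since $T$ is nondecreasing on $[0,\infty)$, both $E_\mu T^k$ and $E_\mu(T^kX^2)/E_\mu X^2$ are nondecreasing in $\mu$, by monotone likelihood ratio. So they are bounded as $\mu\to0$. $\square$

**PROOF OF THEOREM 2.2.** (a) Choose $\eta>0$ so that $\kappa=2D-8-(p+1)\eta>0$, and take $T_i$ from Lemma 2.2. For $b\ge1$, put
$$S=b+\sum_iT_i(X_i),\qquad s=E_\mu S,\qquad U=S-s=\sum_iU_i.$$
The constants below do not depend on $b$ or $\mu$. We use the relations
$$\frac1S=\frac1s-\frac U{s^2}+\frac{U^2}{s^3}-\frac{U^3}{s^3S},\qquad\frac sS\le2+\frac{4U^2}s.$$
The inequality is clear if $|U|\le s/2$, and otherwise follows from $S\ge1$.

By independence and (2.21), $E_\mu[|U|^k(1+L)]\le C_ks^{k/2}$. Independence also gives $E_\mu[U^j(\ell_i-1)]=E_\mu[U_i^j(\ell_i-1)]$ for $j=1,2$. Hence (2.19) and (2.20) imply
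$$E_\mu[S^{-1}(L-p)]\le-\kappa s^{-2}+Cs^{-5/2},\qquad E_\mu S^{-2}\le Cs^{-2}.$$
Since $s\ge b$, the first bound is at most $-\kappa s^{-2}/2$ when $b$ is large. By (2.1),
$$R(p-\varepsilon/S,\mu)-R(p,\mu)\le(C\varepsilon^2-\kappa\varepsilon)s^{-2}.$$
For small $\varepsilon>0$ this is negative at every $\mu$.

(b) We use the test function method for semilinear inequalities [cf. Mitidieri and Pohozaev (2001)]. Suppose that $p+\phi$ has risk nowhere larger than that of $\gamma_{\rm unb}$. By (2.1) and (2.3),
$$u^2\le E_\mu\phi^2\le2\mathcal Au.\tag{2.23}$$
Under either hypothesis there are $s_i\in[r_i,2)$ with $V_i=O(|\mu|^{s_i})$ and $\sum(2-s_i)^{-1}\le2$.

Let $\chi$ be the fourth power of a smooth function with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes off $[-2,2]$. Then $|\chi'|+|\chi''|\le C\chi^{1/2}$. Put $N_i=n^{1/(2-s_i)}$ and $\xi_n(\mu)=\prod\chi(\mu_i/N_i)$. The support of $\xi_n$ has volume at most $Cn^2$. By (ii), $|\mathcal A\xi_n|\le Cn^{-1}\xi_n^{1/2}$. Also $\mathcal A\xi_n=0$ on $B_n=\prod[-N_i,N_i]$.

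Multiply (2.23) by $\xi_n$ and integrate by parts over $\prod M_i$, first restricting the half-line coordinates to $\mu_i>\varepsilon$. The boundary terms at $\mu_i=\varepsilon$ involve only
$$|V_i\,\partial u/\partial\mu_i|=|E_\mu[\phi\,(X_i-\mu_i)]|\le(V_iE_\mu\phi^2)^{1/2}.$$
In each coordinate, the densities with mean in a bounded set are dominated by a multiple of the sum of two fixed densities of the family; near zero this uses the atom. So $E_\mu\phi^2$ is bounded on bounded sets, and by (2.15) the boundary terms vanish as $\varepsilon\to0$. The Cauchy–Schwarz inequality now gives
$$I_n:=\int\xi_nE_\mu\phi^2\,d\mu\le2\int u\,\mathcal A\xi_n\,d\mu\le C\left(\int_{B_n^c}\xi_nE_\mu\phi^2\,d\mu\right)^{1/2}.$$
It follows that $I_n\le C^2$, so $E_\mu\phi^2$ is integrable. The right side then tends to zero. Hence $\phi=0$ almost everywhere. $\square$

We can now show that the constant in (2.4) is sharp.

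**PROOF OF THEOREM 2.1(b).** Let $Q$ be smooth and even, with $Q''>0$ and
$$\frac1{Q''(x)}=v(x):=\frac{\ln x}{2\pi^2}+\sqrt{\ln x}\qquad\text{for }x\ge2.$$
Take $\nu\{x\}=e^{-Q(x)}$ on $\mathbb Z$. Then $\Theta=M=\mathbb R$. By symmetry we need only consider $\theta=Q'(a)$ with $a\to\infty$. Write $v=v(a)$ and $z=x-a$. The probabilities are proportional to $e^{-G(z)}$, where $G(z)=Q(a+z)-Q(a)-Q'(a)z$.

We have $Q'''(a)=O(a^{-1}v^{-2})$ and $Q^{(4)}(a)=O(a^{-2})$. So, uniformly for $|z|\le v^2$,
$$e^{-G(z)}=e^{-z^2/(2v)}\{1-Q'''(a)z^3/6+O(a^{-3/2})\}.$$
For $|z|>v^2$, convexity gives $G(z)\ge v|z|/3$, and the same bound holds for $z^2/(2v)$. This range contributes $O(e^{-v^3/4})$ to each sum below.

For each fixed $j$, Poisson summation gives
$$\sum_{x\in\mathbb Z}z^je^{-z^2/(2v)}=\int z^je^{-z^2/(2v)}\,dz+O(v^{j+1}e^{-2\pi^2v}).$$
The error is $o(1/a)$, because $e^{-2\pi^2v}=a^{-1}\exp(-2\pi^2\sqrt{\ln a})$. Thus the sums $S_j=(2\pi v)^{-1/2}\sum_xz^je^{-G(z)}$ satisfy
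$$S_0=1+o(1/a),\qquad S_1=O(1/a),\qquad S_2=v+o(1/a),\qquad S_3=O(v/a).$$
It follows that $\mu=a+O(1/a)$ and $V(\mu)\sim v\sim\ln\mu/(2\pi^2)$. Also $VV'=E_\mu(X-\mu)^3=O(v/a)$, so $\mu V'/V=O(1/v)\to0$. The family has index zero, and Theorem 2.2(a) applies for $p\ge5$. $\square$

## 3. Limits of the polydisc correspondence.

The polydisc transform of Johnstone and MacGibbon (1992) sets $\lambda_i(\omega)=\omega_{2i-1}^2+\omega_{2i}^2$. It associates with a prior density $g(\lambda)$ for $p$ Poisson means the prior density $g(\lambda(\omega))$ for $2p$ Gaussian means. Lele (1993, Section 3) showed that the sufficient conditions for admissibility in the two models correspond under this map. We now show that admissibility need not correspond.

Let $X_i\sim\text{Poisson}(\lambda_i)$ be independent, and take the conjugate prior
$$g(\lambda)=\prod_i\lambda_i^{a_i},\qquad a_i\ge0,\qquad A=\sum_ia_i>0.$$
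Under normalized loss the generalized Bayes point estimator is $X+a$. Its loss is
$$L_a=\sum_i\lambda_i^{-1}(X_i+a_i-\lambda_i)^2,$$
and the posterior mean of $L_a$ is $p$.

In the associated Gaussian problem, $Y\sim N_{2p}(\omega,I)$. Let $m$ be the marginal density under the prior $g(\lambda(\omega))$. The posterior mean is $Y+\nabla\ln m(Y)$. Its squared error loss $L^*$ has posterior mean $\gamma^*=2p+\Delta\ln m(Y)$.

**THEOREM 3.1.** *Let $a_i\ge0$ and $A>0$. For every $p$, the posterior loss estimator $p$ is admissible for $L_a$ if and only if $A\le1$.*

For comparison, Lele's growth condition (2.15) requires $p+A\le2$ for these priors.

**COROLLARY 3.1.** *If $p\ge3$ and $0<A\le1$, the Poisson posterior loss estimator is admissible and its Gaussian counterpart $\gamma^*$ is inadmissible.*

**PROOF OF THEOREM 3.1.** Let $A\le1$, and suppose that $p+\phi$ has risk nowhere larger than that of $p$. Then $u(\lambda)=E_\lambda\phi$ extends to an entire function. Put $F(\omega)=(gu)(\lambda(\omega))$.

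The function $k(\lambda)=e^{-\lambda}\lambda^{x+a}$ satisfies $(\lambda k')'=\{(x+a-\lambda)^2/\lambda-1\}k$. The Laplacian in $\omega$ acts on functions of $\lambda$ as $4\sum\partial_i\lambda_i\partial_i$. So, wherever all $\lambda_i>0$, (2.1) with $L_a$ in place of $L$ gives
$$\Delta F=4gE_\lambda[\phi\,(L_a-p)]\ge2gE_\lambda\phi^2\ge\frac{2F^2}g\ge\frac{2F^2}{1+\|\omega\|^2}.\tag{3.1}$$
The last step uses $g\le\|\omega\|^{2A}$ and $A\le1$.

For $a>0$, the function $\|z\|^{2a}$ on $\mathbb R^2$ has locally integrable weak derivatives up to order two. Hence so does $F$, and (3.1) holds on all of $\mathbb R^{2p}$ in the sense of distributions. In particular, $F$ is continuous and subharmonic. Kato's (1972) inequality $\Delta F_+\ge1_{\{F>0\}}\Delta F$ gives
$$\Delta F_+\ge2F_+^2/(1+\|\omega\|^2).\tag{3.2}$$

Test (3.2) against $\xi=\chi(\|\omega\|/n)$, with $\chi$ as in Section 2.2. Since $|\Delta\xi|\le Cn^{-2}\xi^{1/2}$, the Cauchy–Schwarz inequality gives $\int\xi F_+^2\le Cn^{2p}$. By the sub-mean-value property, $F_+$ is bounded.

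Let $y(r)$ be the mean of $F_+$ over the sphere $\|\omega\|=r$; it is nondecreasing. If $F_+\not\equiv0$, then $y(r)\ge c$ for large $r$. By (3.2), the measure $\Delta F_+$ then gives the ball of radius $r$ a mass of at least $cr^{2p-2}$. Hence $y'(r)\ge c/r$ for almost all large $r$, which contradicts boundedness.

Thus $F\le0$. But $F(0)=0$, because $A>0$. By the strong maximum principle $F\equiv0$, and (3.1) gives $\phi=0$.

Now let $A>1$ and $q_i=a_i/A$. For a coordinate with $a>0$, put $\alpha=a-q>0$ and
$$h(x)=\frac{\Gamma(x+a+1)}{x!},\qquad v(x)=\sum_{j=0}^x\frac{(j+1)^\alpha}{j+a},\qquad v(-1)=0.$$
Let $\phi_i=v/h$. It lies between two positive multiples of $(x+1)^{-q}$. For $f\ge0$ we have $\lambda Ef(X)=E[Xf(X-1)]$ and $\lambda^{-1}Ef(X)\ge E[f(X+1)/(X+1)]$. Therefore
$$\begin{aligned}
E\Big[\phi_i(X)\Big\{\frac{(X+a-\lambda)^2}\lambda-1\Big\}\Big]
&\ge E\,\frac{(X+1+a)\{v(X+1)-v(X)\}-(X+a)\{v(X)-v(X-1)\}}{h(X)}\\
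&=E\,\frac{(X+2)^\alpha-(X+1)^\alpha}{h(X)}\ \ge\ c\,E\,\frac{\phi_i(X)}{X+1}.
\end{aligned}$$
For a coordinate with $a=0$, take $\phi_i=1$; the left side is then zero. Let $\phi=\prod\phi_i(X_i)$. Since $\sum q_i=1$, the weighted arithmetic–geometric mean inequality gives
$$E_\lambda[\phi\,(L_a-p)]\ge cE_\lambda\Big[\phi\sum_{i:\,a_i>0}\frac1{X_i+1}\Big]\ge cE_\lambda\Big[\phi\prod_i(X_i+1)^{-q_i}\Big]\ge cE_\lambda\phi^2.$$
So $p+\varepsilon\phi$ dominates $p$ for small $\varepsilon>0$. $\square$

**PROOF OF COROLLARY 3.1.** Only the Gaussian assertion remains. We use the construction of Fourdrinier and Strawderman (2003). The marginal $m$ is bounded away from zero, and it and its derivatives have polynomial growth. If $n_\omega$ denotes the $N_{2p}(\omega,I)$ density, then $\Delta(n_\omega/m)=(L^*-\gamma^*)n_\omega/m$.

Let $h(y)=(1+\|y\|^2)^{-1}$, so that $\Delta h\le-(4p-8)h^2$. Two integrations by parts show that the risk of $\gamma^*-\varepsilon h/m$, minus that of $\gamma^*$, equals
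$$E_\omega\left[\frac{\varepsilon^2h^2}{m^2}+\frac{2\varepsilon\Delta h}m\right].$$
This is negative for $p\ge3$ and $0<\varepsilon<8(p-2)\inf m$. $\square$

## 4. Concluding remarks.

The Gaussian and discrete normal families both have variance functions bounded away from zero and infinity, yet their critical dimensions are four and infinity. So the derivative condition in Theorem 2.2(a) cannot be replaced by two-sided bounds on $V(\mu)/|\mu|^r$. On a lattice the marginal need not determine the prior, and Theorem 2.1 uses this freedom to make a constant loss estimator proper Bayes.

We have not settled the case $D=4$ of Theorem 2.2 when some $V_i(\mu)/|\mu|^{r_i}$ is unbounded at infinity. This includes $p=4$ for the family in Theorem 2.1(b). Families whose mean space has a finite endpoint without an atom, such as the gamma, are also outside our results.
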